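# The Approximation Threshold of Diversified Ranking with Kernel Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

The *diversified ranking* objective of He, Tong, Mei and Szymanski balances relevance against redundancy with a weight $w$, and their greedy algorithm GenDeR approximates it within $1-1/e$ when $w\ge 2$. We determine how far this guarantee can be improved, for a given budget, when the similarity matrix is a *kernel*, i.e., positive semidefinite as well as non-negative. For every fixed rational $w\ge1$ we give an explicit constant $\alpha(w)$ and a randomized polynomial-time algorithm with ratio $\alpha(w)-\varepsilon$. Assuming the Unique Games Conjecture, ratio $\alpha(w)+\varepsilon$ is NP-hard. Numerically $\alpha(2)\approx0.944$, against a limit of about $0.929$ for arbitrary similarities, and the kernel threshold is strictly larger for every $w>1$. For $0<w<1$, under the same conjecture, even the sign of the optimum is NP-hard to decide. The main tool is a sharp inequality for correlated Gaussians, proved without computer assistance.

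## 1 Introduction

A good top-$k$ list contains examples that are *relevant* to a query and *different* from each other. He et al. [9] express both goals in one quadratic objective, which accepts any non-negative relevance vector and any non-negative symmetric similarity matrix. They prove that exact optimization is NP-hard, and that a greedy algorithm is within $1-1/e$ of the optimum if the regularization parameter $w$ is at least 2.

For arbitrary similarities, the room for improvement can be read off from graph problems. At $w=2$ the objective is that of Max $k$-Vertex Cover. There, ratio about $0.929$ is achievable [20, 16], and a numerically matching hardness result holds under the Unique Games Conjecture (UGC) [4].

However, the hard instances in [9] and [4] are graph adjacency matrices, and they need not resemble a similarity measure. Gaussian kernels, diffusion kernels and cosine similarities of term counts are all *positive semidefinite* (PSD). One can make a hard graph PSD by adding its degrees to the diagonal, but this weakens the hardness factor at $w=2$ to about $0.953$. For kernels, these results leave the interval from $0.929$ to $0.953$ open.

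In this paper, we close this gap for every $w\ge 1$, assuming the UGC. First, we show that the hard graphs need a much smaller diagonal to become PSD. This gives a hardness factor $\alpha(w)$. Then, we prove that no kernel is harder: Gaussian threshold rounding of a semidefinite relaxation achieves $\alpha(w)-\varepsilon$.

The second step is the main one. The usual analysis compares the rounding loss of each pair of examples with the value of that pair. It applies to all matrices, so it cannot pass $0.929$ at $w=2$. We add a correction to each pair, chosen so that the corrections have a favorable sum on every PSD matrix, and we find the worst case of the corrected inequality exactly.

Section 2 states the threshold and proves the hardness and the inequality. Section 3 gives the algorithm, and Section 4 evaluates the constants. Earlier work is discussed in Section 5, and Section 6 concludes.

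## 2 The Optimization Formulation

This section introduces the objective and its threshold. We then prove the hardness, followed by the property of Gaussian rounding that the algorithm needs.

### 2.1 Notation

The examples are indexed by $\mathcal X=\{1,\dots,n\}$. An instance consists of a symmetric non-negative matrix $\boldsymbol S$, a non-negative vector $\boldsymbol r$, and a budget $1\le k<n$. It is a *kernel instance* if $\boldsymbol S$ is PSD. As in [9], let $\boldsymbol q=\boldsymbol S\boldsymbol r$. Put $A_{ij}=r_iS_{ij}r_j$, so that $\boldsymbol A$ is PSD whenever $\boldsymbol S$ is. For any matrix $\boldsymbol M$, write $M(\mathcal T,\mathcal T')=\sum_{i\in\mathcal T,j\in\mathcal T'}M_{ij}$.

Let $\Phi$ be the standard normal distribution function. For standard normal variables $Z,Z'$ that are jointly Gaussian with correlation $\rho$, define
$$\Gamma_\rho(p,p')=\Pr[Z\le a,\ Z'\le b],\qquad a=\Phi^{-1}(p),\quad b=\Phi^{-1}(p').$$
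We use Gebelein's inequality [8] and Plackett's formula [19]:
$$|\Gamma_\rho(p,p')-pp'|\le|\rho|\sqrt{p(1-p)p'(1-p')},\tag{G1}$$
$$\Gamma_\rho(p,p')-pp'=\int_0^\rho\frac{1}{2\pi\sqrt{1-s^2}}\exp\Big(-\frac{(a+b)^2}{4(1+s)}-\frac{(a-b)^2}{4(1-s)}\Big)\,ds.\tag{G2}$$

### 2.2 Objective Function and Its Threshold

The problem of [9] is
$$\mathrm{OPT}=\max_{|\mathcal T|=k}g(\mathcal T),\qquad g(\mathcal T)=w\sum_{i\in\mathcal T}q_ir_i-\sum_{i,j\in\mathcal T}r_iS_{ij}r_j.\tag{1}$$
Throughout, $w$ is a fixed positive rational. Since
$$g(\mathcal T)=(w-1)A(\mathcal T,\mathcal X)+A(\mathcal T,\mathcal X\setminus\mathcal T),\tag{2}$$
the function $g$ is non-negative for $w\ge1$. For such $w$, define
$$\kappa(p)=\frac{\Gamma_{-p/(1-p)}(p,p)}{p},\qquad \lambda(w)=\max_{0<p\le1/2}\ \frac{1-p}{w-p}\,\kappa(p),\qquad \alpha(w)=1-\lambda(w).\tag{3}$$
The function $\kappa$ is continuous, it is positive on $(0,1/2)$, and it satisfies $\kappa(p)\le p$ and $\kappa(1/2)=0$. The maximum is therefore attained in $(0,1/2)$.

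**Theorem 2.1. The Kernel Threshold.** *Fix $w\ge1$ and $\varepsilon>0$.*

*(a) A randomized polynomial-time algorithm returns, on every kernel instance, a set $\mathcal T$ of size $k$ with $\mathbb E\,g(\mathcal T)\ge(\alpha(w)-\varepsilon)\mathrm{OPT}$.*

*(b) Assuming the UGC, it is NP-hard to approximate Equation (1) within $\alpha(w)+\varepsilon$ on kernel instances.*

Part (b) is proved in Section 2.3, and part (a) in Section 3. For arbitrary similarities, the same proofs give the threshold
$$\beta(w)=1-\lambda(1)/w.$$
If $w>1$ and $p>0$, then $(1-p)/(w-p)<1/w$. Hence $\alpha(w)>\beta(w)$ for every $w>1$.

### 2.3 The Hardness of Equation (1)

A unique game is a biregular bipartite multigraph on $\mathcal U\cup\mathcal V$, with a permutation $\pi_e$ of $[N]$ on each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\ell(u)=\pi_e(\ell(v))$. The value of the game is the largest fraction of edges that a labeling satisfies.

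The UGC [10], in its equivalent regular form [13, 4], says that for every $\zeta>0$ there is an $N$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. A recent preprint [18] announces a proof. We keep it as an explicit hypothesis.

**Theorem 2.2.** *Assume the UGC and fix $\varepsilon>0$. The following tasks are NP-hard, even when $\boldsymbol r=\boldsymbol 1$.*

*(H1) For $w\ge1$, approximating Equation (1) within $\alpha(w)+\varepsilon$ on kernel instances.*

*(H2) For $w\ge1$ and a fixed integer $m\ge3$, approximating it within $1-\frac{m-1}{mw-1}\kappa(1/m)+\varepsilon$ when $\boldsymbol S$ is the Gram matrix of given non-negative integer vectors.*

*(H3) For $0<w<1$, distinguishing $\mathrm{OPT}>0$ from $\mathrm{OPT}<0$ on kernel instances.*

*(H4) For $w\ge1$, approximating Equation (1) within $\beta(w)+\varepsilon$ on arbitrary instances.*

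Statement (H4) follows from [4] and is included for comparison. The reduction below follows [11, 3, 4]. The additional properties that we need are its least eigenvalue and a non-negative factorization.

We use the following case of [7, Theorem 3.1]. For $f:[m]^N\to[0,1]$, let $I_i^{\le D}(f)$ be the influence of coordinate $i$ on the part of $f$ of degree at most $D$, under the uniform measure. It is convex in $f$, it is at most 1, and $\sum_iI_i^{\le D}(f)\le D$.

> Let $\boldsymbol P$ be a symmetric stochastic $m\times m$ matrix. Suppose that, apart from the top eigenvalue 1, the largest absolute value of an eigenvalue is $t<1$. For every $\xi>0$ there are $\tau>0$ and $D$, independent of $N$, such that every $f:[m]^N\to[0,1]$ with $\max_iI_i^{\le D}(f)<\tau$ satisfies $\langle f,\boldsymbol P^{\otimes N}f\rangle\ge\Gamma_{-t}(\mathbb Ef,\mathbb Ef)-\xi$.

*Proof of Theorem 2.2.* Fix a rational $p=j/m\in(0,1/2)$. Put $t=p/(1-p)$ and $\mathcal B=\{1,\dots,j\}$. We need a symmetric stochastic matrix $\boldsymbol P$ on $[m]$ with no transitions inside $\mathcal B$.

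- If $j=1$, move to a uniformly random different symbol. The non-trivial eigenvalues all equal $-t$.
- If $j>1$, move from $\mathcal B$ to a uniform symbol outside $\mathcal B$. From outside, move to a uniform symbol of $\mathcal B$ with probability $t$, and otherwise to a uniform symbol outside. This is symmetric because $t/j=1/(m-j)$. Its non-trivial eigenvalues are $-t$ and $0$.

Given $\xi>0$, take $\tau$ and $D$ as above, and a unique game with $\zeta<\min\{\xi,\ \xi\tau^2/(4D)\}$.

The examples are the $n$ elements of $\mathcal V\times[m]^N$, and the budget is $k=pn$. Choose a random $u\in\mathcal U$ and two independent random edges $e=(u,v)$ and $e'=(u,v')$. Choose a uniform $x\in[m]^N$, and obtain $x'$ from $x$ by one step of $\boldsymbol P^{\otimes N}$. Let $\boldsymbol W$ be $n$ times the joint probability matrix of the pair
$$(v,\,x\circ\pi_e),\qquad(v',\,x'\circ\pi_{e'}).$$
By regularity, $\boldsymbol W$ is symmetric and its rows sum to 1.

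*Least eigenvalue.* For a real vector $\boldsymbol f$ on the examples, put $f_v(x)=f(v,x)$ and $f_u(x)=\mathbb E_{e=(u,v)}f_v(x\circ\pi_e)$. Every eigenvalue of $\boldsymbol P^{\otimes N}$ is at least $-t$. Together with Jensen's inequality, this gives
$$\tfrac1n\boldsymbol f^\top\boldsymbol W\boldsymbol f=\mathbb E_u\langle f_u,\boldsymbol P^{\otimes N}f_u\rangle\ge-t\,\mathbb E_u\langle f_u,f_u\rangle\ge-\tfrac tn\boldsymbol f^\top\boldsymbol f.\tag{4}$$
Hence $\boldsymbol W+c\boldsymbol I$ is PSD for every $c\ge t$.

*Completeness.* Suppose that $\ell$ satisfies a $1-\zeta$ fraction of the edges. The set $\mathcal T=\{(v,x):x_{\ell(v)}\in\mathcal B\}$ has size $k$. When $e$ and $e'$ are both satisfied, the sampled pair lies in $\mathcal T$ only if $x_{\ell(u)}$ and $x'_{\ell(u)}$ both lie in $\mathcal B$. That never happens, so $W(\mathcal T,\mathcal T)\le2\xi n$.

*Soundness.* Suppose that the value is at most $\zeta$. Let $\boldsymbol f$ be the indicator of any $k$-set $\mathcal T$. Call $u$ influential if $I_i^{\le D}(f_u)\ge\tau$ for some $i$, and label it with such an $i$. By convexity, at least a $\tau/2$ fraction of its edges $e=(u,v)$ have $I^{\le D}_{\pi_e^{-1}(i)}(f_v)\ge\tau/2$.

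Each $v$ has at most $2D/\tau$ coordinates with such a large influence. Label it with a random one of them, if there is any. In expectation, this satisfies at least a $\tau^2/(4D)$ fraction of the edges at each influential $u$. By the choice of $\zeta$, less than a $\xi$ fraction of $\mathcal U$ is influential.

Put $\mu_u=\mathbb Ef_u$, so that $\mathbb E_u\mu_u=p$. The map $\mu\mapsto\Gamma_{-t}(\mu,\mu)$ is convex, since its derivative $2\Phi\big(\Phi^{-1}(\mu)\sqrt{(1+t)/(1-t)}\big)$ is increasing. The identity in (4) and the quoted theorem now give
$$W(\mathcal T,\mathcal T)/n\ \ge\ \mathbb E_u\Gamma_{-t}(\mu_u,\mu_u)-2\xi\ \ge\ p\,\kappa(p)-2\xi.$$

*The four statements.* Take $\boldsymbol S=\boldsymbol W+c\boldsymbol I$ and $\boldsymbol r=\boldsymbol1$, and put $G=w+(w-1)c$. Then $g(\mathcal T)=Gk-W(\mathcal T,\mathcal T)$. So, for arbitrarily small $\xi$, it is NP-hard to distinguish
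$$\mathrm{OPT}/k\ge G-2\xi/p\qquad\text{from}\qquad\mathrm{OPT}/k\le G-\kappa(p)+2\xi/p.\tag{5}$$

For (H1), take $c=t$, which gives $G=(w-p)/(1-p)$, and choose $p$ close to a maximizer in (3). For (H4), take $c=0$ and choose $p$ close to a maximizer of $\kappa$.

For (H3), take $p<\min\{w,1/2\}$, so that $t<w/(1-w)$. A rational $c\ge t$ slightly below $w/(1-w)$ gives $0<G<\kappa(p)$. The two cases of (5) then have opposite signs.

For (H2), take $j=1$ and $c=t=1/(m-1)$. Choose $u$ and $m$ independent edges $e_a=(u,v_a)$. Choose $x^1,\dots,x^m\in[m]^N$ so that, independently in each coordinate, their $m$ symbols form a uniformly random permutation of $[m]$. This experiment has polynomially many equally likely outcomes, and we create one feature for each. Its value $F_i$ at example $i$ is the number of indices $a$ with $(v_a,x^a\circ\pi_{e_a})=i$. Any two of the $m$ sampled examples have joint distribution $\boldsymbol W/n$. Hence
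$$\mathbb E\,\boldsymbol F\boldsymbol F^\top=\tfrac mn\boldsymbol I+\tfrac{m(m-1)}n\boldsymbol W.$$
The Gram matrix is thus a positive multiple of $\boldsymbol W+t\boldsymbol I$, and (5) gives (H2). $\square$

### 2.4 A Sharp Property of Gaussian Rounding

Replace two correlated bits by thresholded Gaussians with the same means, where the Gaussians have the correlation of the bits. The probability that both equal 1 may increase. The next theorem bounds this increase. The last term in its bracket is the correction that will exploit the PSD condition.

**Theorem 2.3.** *Let $y,y'$ be $\{0,1\}$-valued random variables with means $p,p'\in(0,1)$ and correlation $\rho$, and let $z=\mathbb E\,yy'$. For every $w\ge1$,*
$$\Gamma_\rho(p,p')-z\ \le\ \lambda(w)\Big[\,w\,\frac{p+p'}2-z-(w-1)\rho\sqrt{pp'}\,\Big].\tag{6}$$

Equality holds when $z=0$ and $p=p'$ is a maximizer in (3). The proof moves an arbitrary pair to one with $p=p'$ and $z=0$, keeping $\rho$ fixed. The convenient coordinates are the log-odds:
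$$\frac p{1-p}=e^{\mu+\delta},\qquad\frac{p'}{1-p'}=e^{\mu-\delta}.$$
Put $\sigma=\sqrt{p(1-p)p'(1-p')}$. From $(1+e^{\mu+\delta})(1+e^{\mu-\delta})=2e^\mu(\cosh\mu+\cosh\delta)\ge(1+e^\mu)^2$ we get
$$\begin{gathered}
1/\sigma=2(\cosh\mu+\cosh\delta),\qquad pp'=\sigma e^\mu,\qquad(1-p)(1-p')=\sigma e^{-\mu},\\
(p+p')/2=\sigma(\cosh\delta+e^\mu),\qquad\sqrt{pp'}\ge\sigma(1+e^\mu).
\end{gathered}\tag{7}$$
Let $\psi(x)=\Phi^{-1}(e^x/(1+e^x))$. The two thresholds are $a=\psi(\mu+\delta)$ and $b=\psi(\mu-\delta)$. By (G2), for $0<t\le1$,
$$\frac{pp'-\Gamma_{-t}(p,p')}{\sigma}=\int_0^tR_s(\mu,\delta)\,ds,\tag{8}$$
where
$$R_s(\mu,\delta)=\frac{\cosh\mu+\cosh\delta}{\pi\sqrt{1-s^2}}\exp\Big(-\frac{(a+b)^2}{4(1-s)}-\frac{(a-b)^2}{4(1+s)}\Big).$$

**Lemma 2.4.** *The following properties hold.*

*(P1) $|a+b|\le2|\psi(\mu)|$ and $(a-b)^2\le\pi\delta^2/2$.*

*(P2) For $0\le s<1$, $R_s(\mu,0)$ is a non-increasing function of $|\mu|$. In particular, it is at most $2/(\pi\sqrt{1-s^2})$.*

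*Proof.* Let $V(x)=\Phi(x)(1-\Phi(x))$. Formula (G2) with $\rho=1$ gives
$$V(x)=\int_0^1\frac{e^{-x^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds.$$
Since $\frac12\le\frac1{1+s}\le1$, the function $V(x)e^{x^2/2}$ is non-increasing in $|x|$, while $V(x)e^{x^2}$ is non-decreasing in $|x|$.

The function $\psi$ is odd and increasing, with $\psi'=\sqrt{2\pi}\,V(\psi)e^{\psi^2/2}$. So $\psi'(x)$ is non-increasing in $|x|$ and is at most $\psi'(0)=\sqrt{\pi/8}$. This gives the bound on $(a-b)^2$. For the bound on $|a+b|$, assume by symmetry that $\mu,\delta\ge0$. Then $\psi(\mu+\delta)+\psi(\mu-\delta)$ is non-negative, and its derivative in $\delta$ is non-positive. This proves (P1).

With $x=\psi(\mu)$, we have
$$R_s(\mu,0)=\frac{e^{-x^2s/(1-s)}}{2\pi\sqrt{1-s^2}\;V(x)e^{x^2}},$$
which proves (P2). $\square$

The next lemma bounds the cost of making the two means equal.

**Lemma 2.5. Symmetrization.** *If $0<t\le e^{-|\mu|}$, then*
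$$J:=\int_0^t\big(R_s(\mu,0)-R_s(\mu,\delta)\big)\,ds\ \le\ \frac{\cosh\delta-1}{11}.$$

*Proof.* Assume $\delta\ne0$. Put $\Delta=\cosh\delta-1$ and $h=\delta^2/2$, so that $\Delta\ge h+h^2/6$. Let $c(t)=2t/(1+t)^2$, which increases from $0$ to $1/2$ on $[0,1]$. The hypothesis gives $1/(1+\cosh\mu)\ge c(t)$. By (P1),
$$\frac{R_s(\mu,\delta)}{R_s(\mu,0)}\ge(1+c(t)\Delta)\exp\Big(-\frac{\pi h}{4(1+s)}\Big).$$

The Taylor coefficients of $(3+x^2)\sinh x-3x\cosh x$ are non-negative, so $\tanh x\ge3x/(3+x^2)$ for $x\ge0$. Integration gives $\ln\cosh x\ge\frac32\ln(1+x^2/3)$. Using also the concavity of the logarithm and $\ln(1+x)\ge2x/(2+x)$, we obtain, for $0\le c\le\frac12$,
$$\ln(1+c\Delta)\ge2c\ln\Big(1+\frac\Delta2\Big)=4c\ln\cosh\frac\delta2\ge6c\ln\Big(1+\frac h6\Big)\ge\frac{12ch}{12+h}.$$
Since $1-x\le-\ln x$, it follows that
$$1-\frac{R_s(\mu,\delta)}{R_s(\mu,0)}\le\frac{\pi h}{4(1+s)}-\frac{12\,c(t)\,h}{12+h}.\tag{9}$$

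The right side of (9) is positive at $s=0$ and decreases in $s$. Let $s_0$ be the largest point of $[0,t]$ at which it is non-negative. We discard the range $s>s_0$, apply (P2) on the rest, and use $c(t)\ge c(s_0)$. This gives
$$J\le\int_0^{s_0}\frac{2}{\pi\sqrt{1-s^2}}\Big(\frac{\pi h}{4(1+s)}-\frac{12\,c(s_0)\,h}{12+h}\Big)ds=\frac h{12+h}\,\big(Xh+12(X-Y)\big),$$
where
$$\nu=\sqrt{\frac{1-s_0}{1+s_0}},\qquad X=\frac{1-\nu}2,\qquad Y=\frac{2c(s_0)}\pi\arcsin s_0=\frac{1-\nu^4}\pi\arcsin s_0.$$
As $(12+h)(1+h/6)=12+3h+h^2/6$, it suffices to prove
$$Xh+12(X-Y)\le\frac{12+3h+h^2/6}{11}.\tag{10}$$

*Case $\nu\ge1/2$.* Here $X\le1/4$. Also $\arcsin s_0\ge s_0=(1-\nu^2)/(1+\nu^2)$, so $Y\ge(1-\nu^2)^2/\pi\ge9X^2/\pi$. Thus $X-Y\le\pi/36<1/11$, and (10) follows.

*Case $\nu\le1/2$.* Here we use $\arcsin s_0=\pi/2-2\arctan\nu\ge\pi/2-2\nu$. Since $\nu^3(1-4\nu/\pi)\le\nu^3(1-\nu)\le1/16$,
$$X-Y\le\frac\nu2\Big(\frac4\pi-1+\nu^3\Big(1-\frac{4\nu}\pi\Big)\Big)\le\frac\nu2\Big(\frac4\pi-\frac{15}{16}\Big)\le\frac{2\nu}{11}.$$
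The left side of (10) is then at most $(1-\nu)h/2+24\nu/11$. This bound is affine in $\nu$, so we check the endpoints. At $\nu=1/2$ it is $h/4+12/11$, which suffices. At $\nu=0$ it is $h/2$, and the required inequality is $h^2-15h+72\ge0$. This holds because the discriminant is negative. $\square$

**Lemma 2.6.** *For every $w\ge1$, we have $w\lambda(w)\ge1/11$.*

*Proof.* Taking $p=1/4$ in (3) gives $w\lambda(w)\ge3\Gamma_{-1/3}(\frac14,\frac14)$. The normal quartile $x=\Phi^{-1}(1/4)=-0.674\ldots$ has $x^2>0.45$. For $0\le s\le1/3$, the bound $-\frac12\ln(1-s^2)\le\frac{s^2}{2(1-s)}$ yields
$$\frac{e^{-x^2/(1-s)}}{\sqrt{1-s^2}}\le\exp\Big(-0.45-\frac{s\,(0.45-s/2)}{1-s}\Big)\le e^{-0.45-0.4s}.$$
The integral of the last expression over $[0,1/3]$ is $e^{-0.45}(1-e^{-2/15})/0.4<0.2$. By (G2),
$$3\Gamma_{-1/3}(\tfrac14,\tfrac14)\ge3\Big(\frac1{16}-\frac{0.1}\pi\Big)>0.092>\frac1{11}.\qquad\square$$

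*Proof of Theorem 2.3.* The bracket in (6) equals
$$Q=\Big(\frac{p+p'}2-z\Big)+(w-1)\Big(\frac{p+p'}2-\rho\sqrt{pp'}\Big)\ge0.\tag{11}$$
We have $z=pp'+\rho\sigma$. If $\rho\ge0$, the left side of (6) is non-positive by (G1), and we are done.

Let $\rho=-t<0$. By (7), the outcomes $(1,1)$ and $(0,0)$ have probabilities $\sigma(e^\mu-t)$ and $\sigma(e^{-\mu}-t)$. Hence $t\le e^{-|\mu|}$. Write $\Delta=\cosh\delta-1$. Using (7) and $e^\mu\ge t$,
$$\begin{aligned}
Q/\sigma&\ge\cosh\delta+t+(w-1)\big(\cosh\delta+e^\mu+t(1+e^\mu)\big)\\
&\ge(1+t)+(w-1)(1+t)^2+w\Delta.
\end{aligned}\tag{12}$$

Let $p_0=t/(1+t)$, whose log-odds are $\ln t$. By (8), Lemma 2.5, and (P2) with $|\mu|\le|\ln t|$,
$$\frac{\Gamma_{-t}(p,p')-z}\sigma=t-\int_0^tR_s(\mu,\delta)\,ds\le t-\int_0^tR_s(\ln t,0)\,ds+\frac\Delta{11}.$$
Apply (8) to the pair $(p_0,p_0)$. The first two terms on the right sum to
$$\frac{\kappa(p_0)}{1-p_0}\le\lambda(w)\frac{w-p_0}{(1-p_0)^2}=\lambda(w)\big((1+t)+(w-1)(1+t)^2\big).$$
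The third is at most $\lambda(w)\,w\Delta$ by Lemma 2.6. Comparison with (12) completes the proof. $\square$

## 3 The Optimization Algorithm

We now prove Theorem 2.1(a). The algorithm combines a shortlist, as in [16, 15], with the conditioning and rounding of Raghavendra and Tan [20]. The improved ratio comes from Theorem 2.3.

### 3.1 Algorithm Description

Fix $\eta\le1/2$ with $1/\eta$ an integer. Put $L=\eta^{-8}$ and $k'=\min\{k,n-k\}$. Define $f(\mathcal Y)=g(\mathcal Y)$ if $k\le n/2$, and $f(\mathcal Y)=g(\mathcal X\setminus\mathcal Y)$ otherwise. In both cases, OPT is the maximum of $f$ over sets of size $k'$.

We use the degree-$(2L+4)$ Lasserre relaxation in Boolean variables $y_i$, with the following standard properties [20, 5]. A solution gives consistent joint distributions to all pairs of variables, and their covariance matrix is PSD. It can be conditioned on the value of a variable, and this can be repeated $L$ times. Conditioning retains these properties and all linear equality constraints. The original solution is the average of its conditioned versions. As usual, we suppress the arbitrarily small errors in solving the semidefinite program and in sampling Gaussians.

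---

**Algorithm 1**

**Input:** $\boldsymbol S$, $\boldsymbol r$, the weight $w\ge1$, the budget $k$, and the accuracy $\eta$.

**Output:** A set of $k$ examples.

1. Let $\mathcal K$ consist of the $\min\{n,k'/\eta\}$ examples with the largest $f(\{i\})$. For $i\notin\mathcal K$, fix $y_i=0$ if $k\le n/2$, and $y_i=1$ otherwise.
2. Solve the relaxation of Equation (1) with these variables fixed and with $\sum_iy_i=k$.
3. Pick $l$ uniformly from $\{0,\dots,L-1\}$. Repeat $l$ times: pick $j\in\mathcal K$ uniformly, sample $y_j$ from its current marginal, and condition on the outcome.
4. Let $p_i$ and $\rho_{ij}$ be the resulting means and correlations. If $p_i\in\{0,1\}$, set $\rho_{ii}=1$ and $\rho_{ij}=\rho_{ji}=0$ for $j\ne i$.
5. Draw a centered Gaussian vector $\boldsymbol Z$ with covariance $(\rho_{ij})$. Let $\mathcal T=\{i:Z_i\le\Phi^{-1}(p_i)\}$.
6. Reach size $k$ by deleting a uniformly random subset of $\mathcal T\cap\mathcal K$, or adding a uniformly random subset of $\mathcal K\setminus\mathcal T$, of the required size. Return the result $\mathcal T'$.

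---

### 3.2 Algorithm Analysis

The running time is $n^{O(L)}$ times a polynomial in the input length. We bound the loss in the shortlist, the rounding and the size correction in turn.

**Lemma 3.1. The Shortlist.** *The relaxation in Step 2 has value at least $(1-8\eta)\mathrm{OPT}$.*

*Proof.* Let $\boldsymbol B$ be $\boldsymbol A$ with its diagonal set to zero. By (2), $f(\mathcal Y)\ge A(\mathcal Y,\mathcal X\setminus\mathcal Y)$, and
$$f(\mathcal Y)=f(\emptyset)+\sum_{i\in\mathcal Y}\big(f(\{i\})-f(\emptyset)\big)-B(\mathcal Y,\mathcal Y).\tag{13}$$

First, every $k'$-set $\mathcal Y$ satisfies $B(\mathcal Y,\mathcal X)\le4\,\mathrm{OPT}$. To see this, pair its elements with distinct elements outside it, and choose one element from each pair independently at random. The resulting $k'$-set separates any $i\in\mathcal Y$ from any $j\ne i$ with probability at least $1/2$. Its expected cut value is therefore at least $B(\mathcal Y,\mathcal X)/4$.

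We may assume $\mathcal K\ne\mathcal X$. Let $\mathcal Y^*$ be optimal and let $\mathcal Y_0=\mathcal Y^*\cap\mathcal K$. Extend $\mathcal Y_0$ to a $k'$-set $\mathcal Y\subseteq\mathcal K$ uniformly at random. Each element of $\mathcal K\setminus\mathcal Y_0$ is added with some probability $\theta\le\eta$, and each pair with probability at most $\theta^2$.

By the choice of $\mathcal K$, the sum in (13) is at least as large for $\mathcal Y$ as for $\mathcal Y^*$. Hence
$$\mathrm{OPT}-\mathbb Ef(\mathcal Y)\le2\theta B(\mathcal Y_0,\mathcal X)+\theta^2B(\mathcal K\setminus\mathcal Y_0,\mathcal X)\le2\theta\,\mathbb EB(\mathcal Y,\mathcal X)\le8\eta\,\mathrm{OPT}.$$
Every such $\mathcal Y$ gives a feasible integral solution in Step 2. $\square$

**Lemma 3.2. The Rounding.** *Let $G$ be the objective value of the relaxed solution after Step 3. On a kernel instance, Step 5 gives $\mathbb E\,g(\mathcal T)\ge\alpha(w)G$. On an arbitrary instance, it gives $\mathbb E\,g(\mathcal T)\ge\beta(w)G$.*

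*Proof.* Let $z_{ij}$ be the relaxed probability that $y_i=y_j=1$. Step 5 preserves all means, so
$$G=\sum_{i,j}A_{ij}\Big(w\frac{p_i+p_j}2-z_{ij}\Big),\qquad G-\mathbb E\,g(\mathcal T)=\sum_{i,j}A_{ij}\big(\Gamma_{\rho_{ij}}(p_i,p_j)-z_{ij}\big).$$
Inequality (6) holds for every pair, including $i=j$. If one of the means is 0 or 1, its left side is zero and its bracket is non-negative by (11). Multiplying by $A_{ij}\ge0$ and summing gives
$$G-\mathbb E\,g(\mathcal T)\le\lambda(w)G-\lambda(w)(w-1)\sum_{i,j}A_{ij}\,\rho_{ij}\sqrt{p_ip_j}.$$
On a kernel instance, the last sum is the trace inner product of two PSD matrices. It is therefore non-negative, which proves the first claim.

On an arbitrary instance, use (6) with weight 1. Since $z_{ij}\ge0$, the loss is at most
$$\lambda(1)\sum_{i,j}A_{ij}\Big(\frac{p_i+p_j}2-z_{ij}\Big)\le\frac{\lambda(1)}wG.\qquad\square$$

**Lemma 3.3. The Size Correction.** *$\mathbb E\,g(\mathcal T')\ge\mathbb E\,g(\mathcal T)-\eta\,\mathrm{OPT}$.*

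*Proof.* We first bound the deviation of $|\mathcal T|$, using the variance argument of [5]. Let $C_{ij}$ denote the current relaxed covariance. Conditioning on a non-constant $y_j$ lowers the variance of $y_i$, in expectation, by $C_{ij}^2/C_{jj}\ge4C_{ij}^2$. If $y_j$ is constant, then $C_{ij}=0$.

The average variance over $\mathcal K$ stays in $[0,1/4]$. Summing these decreases over $L$ rounds shows that, after the random number of rounds in Step 3,
$$\mathbb E\ |\mathcal K|^{-2}\sum_{i,j\in\mathcal K}C_{ij}^2\le\frac1{16L}.$$
Given the outcome of Step 3, $|\mathcal T|$ has mean $k$. By (G1), the rounded indicators of $i$ and $j$ have covariance at most $|C_{ij}|$. So, by Cauchy–Schwarz, $d=\big||\mathcal T|-k\big|$ satisfies
$$\mathbb E\,d^2\le\frac{|\mathcal K|^2}{4\sqrt L}\le(\eta k')^2.\tag{14}$$

Next, let $\mathcal T_0\subseteq\mathcal T_1$, and let $\mathcal R$ be a uniformly random subset containing a fixed fraction $\theta$ of $\mathcal T_1\setminus\mathcal T_0$. Each element lies in $\mathcal R$ with probability $\theta$, and each pair with probability at most $\theta$. The quadratic coefficients of $g$ are non-positive, so
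$$\mathbb E\,g(\mathcal T_0\cup\mathcal R)\ge(1-\theta)g(\mathcal T_0)+\theta g(\mathcal T_1).$$

Apply this with $(\mathcal T_0,\mathcal T_1)=(\mathcal T\setminus\mathcal K,\mathcal T)$ when Step 6 deletes, and with $(\mathcal T,\mathcal T\cup\mathcal K)$ when it adds. Because $|\mathcal K|\ge2k'$, the output contains at least $k'$ elements of $\mathcal K$ and omits at least $k'$. In both cases the coefficient of $g(\mathcal T)$ is thus at least $k'/(k'+d)$. As $g\ge0$,
$$g(\mathcal T)\le\Big(1+\frac d{k'}\Big)\mathbb E[g(\mathcal T')\mid\mathcal T]\le\mathbb E[g(\mathcal T')\mid\mathcal T]+\frac d{k'}\mathrm{OPT}.$$
Taking expectations and using (14) proves the lemma. $\square$

*Proof of Theorem 2.1(a).* Conditioning preserves the relaxed objective in expectation. The three lemmas give
$$\mathbb E\,g(\mathcal T')\ge\alpha(w)(1-8\eta)\mathrm{OPT}-\eta\,\mathrm{OPT}\ge(\alpha(w)-9\eta)\mathrm{OPT}.$$
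Choose $\eta\le\varepsilon/9$. On arbitrary instances, the same argument gives $\beta(w)-\varepsilon$. $\square$

## 4 Numerical Results

The table compares the thresholds with two general guarantees. The curvature bound of [22] applies for $w\ge2$, where $g$ is monotone submodular with curvature at most $2/w$. The threshold values are rounded numerical evaluations of (3), and no proof depends on them.

| $w$ | 1 | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| Guarantee in [9] | – | – | 0.632 | 0.632 | 0.632 | 0.632 |
| $1-2/(ew)$ from [22] | – | – | 0.632 | 0.755 | 0.853 | 0.926 |
| Arbitrary similarities, $\beta(w)$ | 0.858 | 0.906 | 0.929 | 0.953 | 0.972 | 0.986 |
| **Kernels, $\alpha(w)$** | **0.858** | **0.920** | **0.944** | **0.965** | **0.980** | **0.990** |

At $w=1$ the two thresholds agree, because the diagonal of $\boldsymbol S$ drops out of (2). As $w$ grows, the loss is asymptotically about $0.095/w$ for kernels and $0.142/w$ in general.

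Non-negative feature vectors are almost as hard as general kernels. At $w=2$, (H2) with $m=3$ gives the hardness factor $1-\frac25\kappa(1/3)\approx0.9439$, while $\alpha(2)\approx0.9438$. Moving the norms of the vectors into $\boldsymbol r$ leaves $g$ unchanged and makes $\boldsymbol S$ a cosine similarity. Under the UGC, the threshold at $w=2$ for cosine similarities of term counts is therefore located to about $10^{-4}$.

## 5 Related Work

The closest results concern cuts and vertex covers under a cardinality constraint. Ageev and Sviridenko [1] obtain the ratios $1/2$ and $3/4$ by linear programming. Raghavendra and Tan [20] introduce the rounding that we use, and bound its ratio with computer assistance. Manurangsi [16] and Makarychev, Pittu and Vakilian [15] handle small budgets by keeping only vertices of large degree.

Building on [11, 3], Austrin and Stanković [4] prove the hardness factors $0.858$ and $0.929$. They give numerical evidence that these match the rounding, by comparing minima of the same function over two domains. For cuts and vertex covers, the case $w=1$ of Theorem 2.3 turns that comparison into a proof. Brakensiek, Huang and Zwick [6] settle a similar worst-configuration question for Max 2-SAT with computer assistance. None of these results uses positive semidefiniteness of the input.

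Using a PSD input to discard a PSD error term is an idea from the theory of Grothendieck inequalities; see Rietz [21], Nesterov [17], and Alon and Naor [2]. Khot and Naor [12] obtain sharp Unique Games thresholds for kernel clustering. Those problems maximize a PSD form, whereas Equation (1) subtracts one and imposes a budget. Kirk [14] proves NP-hardness of exact subset selection for kernel discrepancies. To our knowledge, the threshold $\alpha(w)$ for $w>1$ and the corrected inequality (6) are new.

*Remarks.* The threshold concerns a given budget. GenDeR produces one order for all budgets, and that requirement has a cost of its own. Take $w=2$, $\boldsymbol r=\boldsymbol1$, and the Gram matrix of $(2,0)$, $(0,2)$ and $(1,1)$. The singletons have values $8,8,10$. The first two examples together have value $16$, and the other pairs have value $14$. So no order achieves more than $7/8$ at both $k=1$ and $k=2$. We also note that the running-time exponent of Algorithm 1 is large, so it is not a practical replacement for GenDeR.

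## 6 Conclusion

Assuming the UGC, we have determined the approximability of the GenDeR objective on non-negative PSD similarities, for a given budget and every fixed rational $w>0$. For $w<1$, the sign of the optimum is NP-hard to decide. For $w\ge1$, the ratio $\alpha(w)$ can be approached in randomized polynomial time, and exceeding it by any constant is NP-hard. We leave open the exact threshold for non-negative feature vectors, which lies between $\alpha(w)$ and the bounds in (H2).
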